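# Which Operators Can Be Defined by Tableau Rules? A Characterization of Definite Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In negative free logic, definite descriptions have analytic rules which determine them uniquely in Belnap's sense. We prove a converse. We consider extensional variable-binding operators over classical first-order logic with identity, and finite sets of schematic rules which are sound on every non-empty domain. If such a set is analytic and determines an operator, then the operator is first-order definable. A term-forming operator of this kind, read as in negative quasi-free logic, is therefore a definite description. No introduction or elimination format is assumed, and auxiliary operators are allowed. Without analyticity, such rules determine exactly the second-order definable operators. If the auxiliary operators must be permutation invariant, the rules determine exactly the operators given by second-order games that can be won without breaking symmetries. Those among them which bind one variable per argument are again first-order definable.

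## 1 Introduction

Definite descriptions (DD) are among the few complex terms with a well-developed proof theory. They have normalizing natural deduction systems [16], and Indrzejczak and Zawidzki [12] gave analytic tableau calculi for them in five free logics. These calculi are based on Lambert's axiom:

$$\forall y\,\big(y=\imath x\varphi\leftrightarrow\forall x(\varphi\leftrightarrow x=y)\big).\tag{L}$$

Indrzejczak and Zawidzki also observe that DD can serve to define further operators. A general proof theory of term-forming operators is now being developed [11, 19], and one would like to know how far it can go beyond such definitions.

In negative free logic the rules for $\imath$ have two properties that make them a model for this theory. They are *analytic*: proofs need only subformulas of the conclusion, up to substitution of parameters, negations and identities. They also *determine* $\imath$ in the sense of Belnap [2]: a second operator obeying the same rules is provably interchangeable with it. We ask which other operators have such rules. For quantifiers, and without the demand for analyticity, this is a form of Zucker's adequacy problem [21], later taken up by Feferman [7] and Engström [6].

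Beth's theorem does not settle the question, because a proof of uniqueness may apply the rules for one copy of the operator to formulas containing the other [5]. The ancestral is determined by its induction rule in exactly this way, and it is not first-order definable.

We work over classical logic with identity. Operators are extensional, and non-denoting terms behave as in the negative quasi-free logic NQFL⁻ of [12]. Rules may introduce fresh individual parameters, but they may not introduce fresh predicate letters or restrict the rest of the branch in other ways. A *definition* of an operator is a finite set of such rules which is sound on every non-empty domain and determines the operator. It may contain auxiliary operators. Our results are as follows.

1. An operator has an analytic definition iff it is first-order definable (Theorem 1). Thus DD with first-order conditions are the only term-forming operators with analytic definitions.
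2. An operator has a definition iff it is second-order definable. We also characterize what can be defined when the auxiliary operators must be permutation invariant (Theorem 2).
3. If the auxiliary operators are permutation invariant and the defined operator binds at most one variable per argument, then it is first-order definable, whether or not the rules are analytic (Theorem 3). If the rules determine all their operators, this first-order definition is derivable from them (Theorem 4).
4. On finite ordered structures, definitions that determine all their operators capture the polynomial hierarchy (Theorem 5).

Theorem 1 is the main result. Its proof first turns a derivation of uniqueness into a finite game in which the two copies of the rules choose relations in turn. It then shows that any relation can be encoded so that analytic applications of the rules cannot inspect it. This allows the rounds of the game to be removed, one at a time, by interpolation.

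Section 2 fixes the syntax and semantics, and Section 3 explains how rules serve as definitions. The theorems are established in Section 4, with two proofs deferred to the Appendix. Section 5 discusses earlier work, and Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Syntax

There are countably many variables and countably many predicate letters of each arity, including $0$. Free variables play the role of parameters. A language also has finitely many *operators*, each with a *type* $(n_1,\dots,n_k;m)$. Formulas are given by the grammar

$$\varphi::=\top\mid P\bar v\mid u=v\mid\neg\varphi\mid\varphi\wedge\varphi\mid\forall v\varphi\mid O[\bar x_1\varphi_1,\dots,\bar x_k\varphi_k](\bar y).$$

Formulas of the last kind are *operator formulas*. Here $\bar x_i$ is a list of $n_i$ distinct variables, bound in $\varphi_i$, and $\bar y$ is a list of $m$ variables. The other connectives and $\exists$ are abbreviations. We write $O[\bar P](\bar y)$ when each $\varphi_i$ is $P_i\bar x_i$, for distinct letters $P_i$. A formula is *first-order* if it contains no operators. An operator is *monadic* if $n_i\le 1$ for all $i$.

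Generalized quantifiers are the operators with $m=0$. A term-forming operator $\tau$ is represented by its graph. That is, $m=1$, the formula $\tau[\dots](y)$ is read as $y=\tau[\dots]$, and

$$\tau[\bar P](a)\wedge\tau[\bar P](b)\to a=b$$

is counted among the rules for $\tau$. Nothing is lost in NQFL⁻, where variables denote and an atom $\chi(t)$ is equivalent to $\exists y(y=t\wedge\chi(y))$.

### 2.2 Semantics

A *structure* $M$ consists of a non-empty domain $D$, a relation for each letter, and, for each operator, an arbitrary function

$$O^M:\mathcal P(D^{n_1})\times\dots\times\mathcal P(D^{n_k})\to\mathcal P(D^m).$$

An operator formula holds under an assignment if the value of $\bar y$ belongs to $O^M(R_1,\dots,R_k)$, where $R_i$ is the relation defined by $\varphi_i$ in the variables $\bar x_i$. Consequence, written $\models$, refers to all structures and assignments. This is the usual weak semantics, which corresponds to classical logic with extensionality principles for the operators [3, 13].

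We write $\mathrm{Def}(M)$ for the family of relations definable in $M$ with parameters, operators being allowed. It contains every finite relation. The structure $M[Y:=S]$ results from $M$ by interpreting the letter $Y$ as $S$. The axiom of choice is used freely.

We shall need a standard reduction to first-order logic. Let $\Lambda$ be a set of formulas closed under subformulas. For each operator formula $\beta=O[\bar x_1\varphi_1,\dots,\bar x_k\varphi_k](\bar y)$ in $\Lambda$, let $\bar z$ list the variables free in its arguments $\bar x_i\varphi_i$, and take a new letter $X_\beta$ of arity $m+|\bar z|$. For $\chi\in\Lambda$, the first-order formula $\chi^*$ is obtained by replacing every maximal operator subformula $\beta$ with $X_\beta(\bar y,\bar z)$.

Given values $\bar c$ for $\bar z$, let $\mathrm{arg}_\beta(\bar c)$ be the tuple of relations defined by $\varphi_1^*,\dots,\varphi_k^*$, and let $\mathrm{val}_\beta(\bar c)=\{\bar b: X_\beta(\bar b,\bar c)\}$. Both depend only on the interpretation of the letters. Call $X_\beta$ *correct* in $M$ if $\mathrm{val}_\beta(\bar c)=O^M(\mathrm{arg}_\beta(\bar c))$ for all $\bar c$. Finally, let $C_O$ be the set of first-order sentences which state, for all $\beta_1,\beta_2\in\Lambda$ with main operator $O$, that

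$$\mathrm{arg}_{\beta_1}(\bar c)=\mathrm{arg}_{\beta_2}(\bar d)\quad\text{implies}\quad\mathrm{val}_{\beta_1}(\bar c)=\mathrm{val}_{\beta_2}(\bar d).$$

**Lemma 1 (Flattening Lemma).**

(a) *Every structure can be expanded so that all $X_\beta$ are correct. Whenever they are, $\chi\leftrightarrow\chi^\ast$ holds for all $\chi\in\Lambda$.*

(b) *If the letters $X_\beta$ belonging to $O$ are correct, then $C_O$ holds. Conversely, if $C_O$ holds, they are correct for a suitable interpretation of $O$, called the induced one. For finite $\Lambda$ this interpretation is first-order definable from the letters, so it creates no new definable relations.*

*Proof.* Both claims in (a) follow by induction on the length of formulas. The first claim in (b) holds because $O^M$ is a function. For the converse, send each $\mathrm{arg}_\beta(\bar c)$ to $\mathrm{val}_\beta(\bar c)$ and all other arguments to $\emptyset$. This is well defined by $C_O$. For finite $\Lambda$, a tuple $\bar b$ belongs to the value at $\bar R$ iff $\bigvee_\beta\exists\bar c\,(\bar R=\mathrm{arg}_\beta(\bar c)\wedge X_\beta(\bar b,\bar c))$, which is a first-order condition. ∎

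Consequently $\models$ is compact, and every satisfiable set of formulas is satisfiable in a countable structure.

**Lemma 2 (Interpolation Lemma).** *Let $\Gamma\models\psi$, where $\psi$ is first-order and the letter $Y$ does not occur in $\Gamma$. Then $\Gamma\models\rho$ and $\rho\models\psi$ for some first-order $\rho$ without $Y$, whose letters and free variables are among those of $\psi$.*

*Proof.* Flatten the subformulas of $\Gamma$. By Lemma 1, $\Gamma^*\cup\bigcup_O C_O$ entails $\psi$ in first-order logic, and this set does not contain $Y$. Apply compactness and Craig's theorem [4], treating free variables as constants. ∎

## 3 Tableau Rules as Definitions

A *schema* is a formula whose predicate letters are regarded as schematic. An *instance* is obtained by substituting formulas for its letters and variables for its free variables, avoiding capture, and taking the universal closure. The substituted formulas may have additional free variables. In the presence of cut, a tableau rule with fresh parameters $\bar a$ is interderivable with a schema:

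$$\frac{\Phi}{\Psi_1\mid\dots\mid\Psi_l}\qquad\text{corresponds to}\qquad\bigwedge\Phi\to\bigvee_{i\le l}\exists\bar a\bigwedge\Psi_i.$$

Conversely, every schema is a rule without premises. We therefore identify rules with schemata.

Throughout, $\Sigma$ is a finite set of schemata. A *model* of $\Sigma$ is a structure satisfying all its instances, and $\Sigma\vdash\varphi$ means that $\varphi$ holds in all models under all assignments. Equivalently, $M$ is a model iff every schema holds, under all assignments, whenever its letters are interpreted in $\mathrm{Def}(M)$. We shall often use the following consequence:

> Reinterpreting letters by definable relations turns a model into a model.

A model is *full* if the schemata hold for all relations on its domain. The letters of a full model may be reinterpreted arbitrarily.

Let $\Sigma'$ be a copy of $\Sigma$ in which every operator $O$ is replaced with a new operator $O'$. Instances of $\Sigma\cup\Sigma'$ are taken in the joint language.

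**Definition 1.** $\Sigma$ *determines* $O$ if $\Sigma\cup\Sigma'\vdash O[\bar P](\bar y)\leftrightarrow O'[\bar P](\bar y)$. It is *pure* if it determines all its operators.

An *operation* $\mathbf o$ assigns to each non-empty set $D$ an interpretation $\mathbf o_D$ of an operator. A first-order or second-order formula $\delta(\bar P,\bar y)$ *defines* $\mathbf o$ if, on every $D$, it holds of $\bar R,\bar b$ exactly when $\bar b\in\mathbf o_D(\bar R)$. Second-order quantifiers range over all relations.

**Definition 2.** $\Sigma$ is a *definition* of $\mathbf o$ if it determines an operator $O$ and has, on every non-empty $D$, a full model interpreting $O$ as $\mathbf o_D$. The definition is *logical* if these models can be chosen so that all operators commute with all permutations of $D$.

The existence of full models is what we mean by soundness. It implies that $\Sigma$ is conservative over first-order logic, which is Belnap's other requirement.

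Every pure definition is logical. Indeed, a full model and its image under a permutation together form a model of $\Sigma\cup\Sigma'$, so they interpret the operators identically.

A *variant* of a formula is obtained by substituting variables for its free variables and renaming bound ones. Let $\mathrm{Sub}(\varphi)$ consist of the Boolean combinations of identities and of variants of subformulas of $\varphi$. An instance of a schema is a *$\varphi$-instance* if the substitution turns every atom $P\bar v$ of the schema into a member of $\mathrm{Sub}(\varphi)$.

**Definition 3.** $\Sigma$ is *analytic* if every sentence $\varphi$ with $\Sigma\vdash\varphi$ is a consequence of the $\varphi$-instances of $\Sigma$.

This is a weak requirement, since it leaves the logical rules, including cut, unrestricted. In particular, it holds if every consequence $\varphi$ of $\Sigma$ has a tableau proof all of whose formulas belong to $\mathrm{Sub}(\varphi)$. As in the quantifier rules of [12], only parameters are substituted for variables.

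*Example 1.* An explicit definition $O[\bar P](\bar y)\leftrightarrow\delta(\bar P,\bar y)$, with first-order $\delta$, is clearly a pure definition. It is also analytic. Suppose that $\varphi$ follows from it and that $M$ satisfies its $\varphi$-instances. Reinterpret $O$ according to $\delta$. The result is a model, and by induction no subformula of $\varphi$ changes its meaning. Hence $\varphi$ holds in $M$. The rules $(\imath E_1)$ and $(\neg\imath E_1)$ of [12] are jointly equivalent to (L), which is an explicit definition of the graph of $\imath$.

*Example 2.* The following schemata govern an operator of type $(2;2)$:

$$\mathsf{Anc}[R](a,a),\qquad \mathsf{Anc}[R](a,b)\wedge Rbc\to\mathsf{Anc}[R](a,c),$$

$$\mathsf{Anc}[R](a,b)\wedge Pa\wedge\forall x\forall y(Px\wedge Rxy\to Py)\to Pb.$$

Substituting $\mathsf{Anc}'[R](a,x)$ for $Px$ shows that $\mathsf{Anc}$ implies $\mathsf{Anc}'$, and the converse is symmetric. So we have a pure definition of reflexive transitive closure, which is not first-order definable. It yields term-forming operators such as "the terminal $R$-descendant of $a$", which are not DD with first-order conditions.

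## 4 Characterization Theorems

### 4.1 Uniqueness and Games

Fix an operator $O$ and write $\alpha$ for $O[\bar P](\bar y)$. A *game* is a second-order formula

$$\theta=Q_1X_1\dots Q_nX_n\,\psi(\bar P,X_1,\dots,X_n,\bar y),$$

where each $Q_j$ is $\exists$ or $\forall$ and $\psi$ is first-order. It is played on an *input* $(D,\bar R,\bar b)$. In round $j$, player $Q_j$ chooses a relation for $X_j$. Player $\exists$ wins if $\psi$ holds at the end, and otherwise $\forall$ wins. Every second-order formula is equivalent to a game.

A *system of moves* consists of formulas $\omega_j(\bar P,X_1,\dots,X_{j-1},\bar y,\bar u)$ for $1\le j\le n$, where $|\bar u|$ is the arity of $X_j$. These formulas may contain operators. For $Q\in\{\exists,\forall\}$ put

$$H^Q_j=\bigwedge_{i\le j,\ Q_i=Q}\forall\bar u\,(X_i\bar u\leftrightarrow\omega_i).$$

This says that player $Q$ has followed the system in the first $j$ rounds. The next two formulas say that the system wins for $\exists$ when $\alpha$ is true, and for $\forall$ when it is false:

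$$\alpha\wedge H_n^\exists\to\psi,\tag{G$\exists$}$$

$$\neg\alpha\wedge H_n^\forall\to\neg\psi.\tag{G$\forall$}$$

**Lemma 3 (Strategy Lemma).** *$\Sigma$ determines $O$ iff there are a game and a system of moves, in the language of $\Sigma$, such that $\Sigma\vdash(\mathrm G\exists)$ and $\Sigma\vdash(\mathrm G\forall)$.*

*Proof.* ($\Leftarrow$) Suppose that $\alpha\wedge\neg\alpha'$ holds at $\bar b$ in a model of $\Sigma\cup\Sigma'$. Reinterpret $X_1,\dots,X_n$ in turn. Use the relation defined at $\bar b$ by $\omega_j$ if $Q_j=\exists$, and by its primed copy if $Q_j=\forall$. The result is still a model. In it (G∃) gives $\psi$, while the primed copy of (G∀) gives $\neg\psi$. The case of $\neg\alpha\wedge\alpha'$ is symmetric.

($\Rightarrow$) By compactness there are finite conjunctions $A$ and $B$ of instances of $\Sigma$ and $\Sigma'$, respectively, such that

$$A,\ B,\ \alpha\models\alpha'.\tag{1}$$

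Both $A$ and $B$ may contain primed and unprimed operators. Substituting $\top$ for any other letters, we may assume that their letters are among $\bar P$.

Let $\Lambda$ be the set of subformulas of $A,B,\alpha,\alpha'$. List its operator formulas as $\beta_1,\dots,\beta_n$ in order of non-decreasing length, and put $X_j=X_{\beta_j}$. Let $Q_j$ be $\exists$ if the main operator of $\beta_j$ is unprimed, and $\forall$ if it is primed.

Suppose that $\beta_j$ has main operator $O_j$ or $O_j'$, and arguments $\bar x_i\varphi_i$ with free variables $\bar z$. Put

$$\omega_j=O_j[\bar x_1\varphi_1^*,\dots,\bar x_k\varphi_k^*](\bar w),$$

where $\bar w$ are new variables and $\bar u=(\bar w,\bar z)$ is renamed apart from $\bar y$. This formula is in the language of $\Sigma$, and its letters are among $\bar P,X_1,\dots,X_{j-1}$.

Let $C$ and $C'$ be the conjunctions of the sets $C_O$ for the unprimed and the primed operators, respectively. Put

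$$\psi=C\wedge\big(C'\to A^*\wedge\alpha^*\big).$$

For (G∃), let $M$ be a model of $\Sigma$ satisfying $\alpha\wedge H_n^\exists$. The letters of player $\exists$ are correct, so $C$ holds. Assume $C'$, and expand $M$ by the induced interpretations of the primed operators. This creates no new definable relations, so all instances of $\Sigma$ in the joint language hold. In particular $A$ holds. All $X_j$ are now correct, so $A^*\wedge\alpha^*$ holds by Lemma 1. Thus $\psi$ holds.

For (G∀), let $M$ be a model of $\Sigma$ satisfying $H_n^\forall\wedge\psi$. We show that it satisfies $\alpha$. Form a structure $N$ with the same domain and letters as follows. Each primed operator receives the interpretation that its unprimed counterpart has in $M$. Each unprimed operator receives its induced interpretation, which exists because $\psi$ implies $C$.

All $X_j$ are correct in $N$. Hence $C'$ holds, and $\psi$ yields $A\wedge\alpha$ in $N$. Since $\mathrm{Def}(N)=\mathrm{Def}(M)$, the structure $N$ is a model of $\Sigma'$, so $B$ holds too. By (1), $\alpha'$ holds in $N$. This means that $\alpha$ holds in $M$. ∎

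In a full model the opponent's moves may be arbitrary relations. So if $\Sigma$ is a definition of $\mathbf o$, the formulas $\omega_j$ give winning strategies, and $\theta$ defines $\mathbf o$.

### 4.2 Analytic Rules

Let $r\ge1$ bound the arities of the letters in $\Sigma$. For a binary letter $T$, let $\mathrm{Part}$ be the first-order sentence saying that $T$ is an equivalence relation whose classes have at least $r+1$ and at most $2r+1$ elements. Every set with more than $r$ elements carries such a relation.

In general, the consequences of $\Sigma$ need only hold for the definable relations of a model. The next lemma extends some of them to all relations. The idea is to replace each argument of a relation with $r+1$ distinct members of its $T$-class. A schematic atom lets at most $r$ variables vary, so it sees only a finite part of the resulting relation.

**Lemma 4 (Hiding Lemma).** *Let $\Sigma$ be analytic, and let $M$ be a model of $\Sigma$ satisfying $\mathrm{Part}$. Let $\gamma$ be a sentence, and let $Y\ne T$ be a letter that does not occur in any operator subformula of $\gamma$. If $\Sigma\vdash\neg\gamma$, then $\gamma$ is false in $M[Y:=S]$ for every relation $S$, definable or not.*

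*Proof.* Suppose that $\gamma$ is true in $M[Y:=S]$, and let $l$ be the arity of $Y$. Treating operator formulas as atoms, bring $\gamma$ to the form

$$\forall x_1\exists y_1\dots\forall x_s\exists y_s\,\mu,$$

where $\mu$ is a Boolean combination of atoms $Y\bar v$ and of formulas without $Y$. Choose Skolem functions $f_i:D^i\to D$ witnessing its truth.

*Step 1: the encoding.* A *tag* is a sequence of $r+1$ distinct, pairwise $T$-related elements. Its first element is its *head*. To each variable $v$ attach new variables $v^1,\dots,v^r$, and write $\hat v=(v,v^1,\dots,v^r)$. Let $\mathrm{Tag}(\hat v_1,\dots,\hat v_i)$ be the quantifier-free formula saying that each listed block is a tag.

Take letters $Z,F_1,\dots,F_s$ that differ from $T$ and $Y$ and do not occur in $\gamma$. The arity of $Z$ is $l(r+1)$, and that of $F_i$ is $i(r+1)+1$. Obtain $\hat\mu$ from $\mu$ by replacing each atom $Y(v_1,\dots,v_l)$ with $Z(\hat v_1,\dots,\hat v_l)$. Let $\gamma^+$ be the conjunction of the universal closures of the following formulas:

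$$\exists v^1\dots\exists v^r\,\mathrm{Tag}(\hat v),\tag{2}$$

$$\mathrm{Tag}(\hat x_1,\dots,\hat x_i)\to\exists y\,F_i(\hat x_1,\dots,\hat x_i,y)\qquad(1\le i\le s),\tag{3}$$

$$\mathrm{Tag}(\hat x_1,\hat y_1,\dots,\hat x_s,\hat y_s)\wedge\bigwedge_{i\le s}F_i(\hat x_1,\dots,\hat x_i,y_i)\to\hat\mu,\tag{4}$$

$$\mathrm{Tag}(\hat v_1,\hat w_1,\dots,\hat v_l,\hat w_l)\wedge\bigwedge_{i\le l}v_i=w_i\wedge Z(\hat v_1,\dots,\hat v_l)\to Z(\hat w_1,\dots,\hat w_l).\tag{5}$$

Let $N$ differ from $M$ only on the new letters. In $N$, the letter $Z$ holds of exactly those sequences of $l$ tags whose heads form a tuple in $S$. The letter $F_i$ holds of exactly those sequences which consist of $i$ tags followed by the value of $f_i$ at their heads. Then $\gamma^+$ is true in $N$.

*Step 2: $\Sigma\vdash\neg\gamma^+$.* Suppose that a model $K$ of $\Sigma$ satisfies $\gamma^+$. Let $S_0$ consist of the tuples of heads of those sequences of tags which satisfy $Z$. Then $S_0\in\mathrm{Def}(K)$, so $K[Y:=S_0]$ is a model of $\Sigma$. By (5), a sequence of tags satisfies $Z$ iff its heads form a tuple in $S_0$.

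Given values for $x_1,x_2,\dots$ in turn, choose a tag for each $x_i$ by (2), a value for $y_i$ by (3), and a tag for $y_i$ by (2). By (4), $\hat\mu$ holds of these tags, so $\mu$ holds of their heads. Hence $\gamma$ is true in $K[Y:=S_0]$, contrary to $\Sigma\vdash\neg\gamma$.

*Step 3: the subformulas of $\neg\gamma^+$.* Call a formula *harmless* if each of its variants has the following property. Whenever all but at most $r$ of its free variables are given fixed values, the relation that it defines in $N$ belongs to $\mathrm{Def}(M)$.

Harmless formulas are closed under variants, Boolean combinations and equivalence in $N$. Formulas without the new letters are harmless, and these include all identities and all operator subformulas of $\gamma^+$. To prove that every member of $\mathrm{Sub}(\neg\gamma^+)$ is harmless, it remains to consider the atoms and the universally quantified subformulas that contain a new letter.

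Consider a variant of an atom with $Z$ or $F_i$, in which at most $r$ variables vary. If some block of $r+1$ places contains only varying variables, then one of them is repeated, and the atom is always false. Otherwise each block contains a fixed element. Whenever the atom is true, all entries of that block lie in the finite $T$-class of this element. The last argument of $F_i$ is determined by the blocks. In either case the relation is finite, so it belongs to $\mathrm{Def}(M)$.

A universally quantified subformula with a new letter is of one of two kinds. It may be one of (3)–(5) preceded by a part of its universal prefix, and then it is true in $N$ under every assignment. Or it may be $\forall y\neg F_i(\hat x_1,\dots,\hat x_i,y)$, which is equivalent in $N$ to $\neg\mathrm{Tag}(\hat x_1,\dots,\hat x_i)$. Both kinds are harmless.

*Step 4: $N$ satisfies all $\neg\gamma^+$-instances of $\Sigma$.* Fix such an instance of a schema $\sigma$, and fix values for the variables of its universal closure. This gives a value to each free variable of $\sigma$ and a relation $U_P$ to each letter $P$ of $\sigma$. We must show that $\sigma$ holds under this interpretation.

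For an occurrence of an atom $P\bar v$ in $\sigma$, let $V$ be the set of tuples which $\bar v$ can take when the free variables keep their values and the bound ones vary. The set $U_P\cap V$ is described by the formula which replaces this atom, with at most $r$ variables varying. That formula is harmless, so $U_P\cap V\in\mathrm{Def}(M)$.

Replace $U_P$ with the union of these sets over all occurrences of $P$. The new relation belongs to $\mathrm{Def}(M)$. It agrees with $U_P$ on every tuple at which $\sigma$ can evaluate $P$, so the truth value of $\sigma$ is unchanged. Since $N$ has the same operators as $M$, and $M$ is a model of $\Sigma$, the schema holds.

By Steps 2 and 4 and analyticity, $\neg\gamma^+$ is true in $N$. This contradicts Step 1. ∎

**Theorem 1 (Analytic Definitions).** *An operation has an analytic definition iff it is first-order definable. In particular, a term-forming operator $\tau$ has an analytic definition iff there is a first-order $\delta$ such that $\tau[\bar P]$ and $\imath y\,\delta(\bar P,y)$ always denote the same object or both fail to denote.*

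*Proof.* One direction is Example 1. For the other, let $\Sigma$ be an analytic definition of $\mathbf o$. Take a game and a system of moves from the Strategy Lemma, and let $T$ be a new letter. By downward induction on $j$ we find first-order formulas $\psi_j(\bar P,X_1,\dots,X_j,\bar y)$ such that

$$\Sigma\vdash\mathrm{Part}\wedge\alpha\wedge H_j^\exists\to\psi_j,\tag{$6_j$}$$

$$\Sigma\vdash\mathrm{Part}\wedge\neg\alpha\wedge H_j^\forall\to\neg\psi_j.\tag{$7_j$}$$

Put $\psi_n=\psi$. Suppose that $\psi_j$ has been found, where $j\ge1$, and assume first that $Q_j=\forall$. Then $H_j^\exists=H_{j-1}^\exists$, and this formula does not contain $X_j$. Consider

$$\gamma=\exists\bar y\,(\alpha\wedge\mathrm{Part}\wedge H^\exists_{j-1}\wedge\neg\psi_j).$$

By $(6_j)$ we have $\Sigma\vdash\neg\gamma$. The letter $X_j$ occurs in $\gamma$ only within the first-order formula $\psi_j$.

Let $\Gamma$ consist of $\mathrm{Part}$, $\alpha$, $H_{j-1}^\exists$ and all instances of $\Sigma$ without $X_j$. If a structure $K$ satisfies $\Gamma$ under some assignment, then $K[X_j:=\emptyset]$ is a model of $\Sigma$ satisfying $\mathrm{Part}$. Apply the Hiding Lemma to this model, taking for $S$ the interpretation of $X_j$ in $K$. It shows that $\gamma$ is false in $K$. Hence $\Gamma\models\psi_j$.

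The Interpolation Lemma now provides a first-order $\psi_{j-1}$, without $X_j$, such that $\Gamma\models\psi_{j-1}$ and $\psi_{j-1}\models\psi_j$. The first entailment gives $(6_{j-1})$.

For $(7_{j-1})$, take a model of $\Sigma$ and an assignment satisfying $\mathrm{Part}\wedge\neg\alpha\wedge H^\forall_{j-1}$. Reinterpret $X_j$ as the relation defined by $\omega_j$. We obtain a model satisfying $H_j^\forall$, so $\psi_j$ is false by $(7_j)$. Hence $\psi_{j-1}$ is false too. As it does not contain $X_j$, it was already false in the original model.

If $Q_j=\exists$, exchange the players and apply the same argument to $\neg\alpha$ and $\neg\psi_j$. The formula $\psi_{j-1}$ is then the negation of the interpolant.

At $j=0$ we have

$$\Sigma\vdash\mathrm{Part}\to\big(\alpha\leftrightarrow\psi_0(\bar P,\bar y)\big).\tag{8}$$

In a full model with more than $r$ elements, $T$ can be interpreted so that $\mathrm{Part}$ holds. Thus $\psi_0$ defines $\mathbf o$ on all such domains.

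Finally, $\mathbf o$ is defined by a second-order formula, so it respects isomorphisms. There are finitely many isomorphism types of inputs with at most $r$ elements, and each is described by a first-order formula. A case distinction gives a first-order definition on all domains. The claim about terms follows by (L). ∎

For example, suppose that a finite set of rules has full models on all non-empty domains and derives the schemata of Example 2. Then it is not analytic, whatever auxiliary operators it employs.

### 4.3 Arbitrary Rules

A *position* in a game consists of an input and the relations played so far. A move is *symmetric* if it is preserved by every permutation of the domain which preserves the position. A game is *symmetric* if, on every input, the winner has a winning strategy using only symmetric moves. The opponent's moves are not restricted.

**Theorem 2 (Arbitrary Definitions).**

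(a) *An operation has a definition iff it is second-order definable.*

(b) *An operation has a logical definition iff it is defined by a symmetric game.*

*Proof.* Necessity in (a) was observed after the Strategy Lemma. If all operators commute with permutations, then any permutation preserving a position also preserves the relation defined there by $\omega_j$. This gives necessity in (b).

Conversely, let a game $\theta$ define $\mathbf o$. Take new operators $W_1,\dots,W_n$ and put

$$\omega_j=W_j[\bar P,X_1,\dots,X_{j-1}](\bar y,\bar u).$$

Let $\Sigma$ consist of (G∃) and (G∀). By the Strategy Lemma it determines $O$. It remains to construct a full model on a given $D$.

Call a position *favourable* if the player about to move has a winning strategy from it. For each favourable position $p$, choose a move $s(p)$ after which that player still has one. Put $s(p)=\emptyset$ at the other positions. Interpret $O$ as $\mathbf o_D$, and put

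$$W_j(\bar R,\bar S)=\{(\bar b,\bar d):\bar d\in s(\bar R,\bar b,\bar S)\}.$$

A player who starts with a winning strategy and follows $s$ keeps one throughout the play, and therefore wins. So both schemata hold for all relations. This proves (a).

For (b), repeat the construction with winning strategies that use only symmetric moves. Permutations of $D$ map favourable positions to favourable positions. Choose a symmetric move $s(p)$ as above for one $p$ in each orbit of favourable positions, and put $s(\pi p)=\pi s(p)$. This is well defined, since every permutation fixing $p$ fixes $s(p)$. The resulting $W_j$ commute with permutations. So does $\mathbf o_D$, being second-order definable. ∎

### 4.4 Operators Binding One Variable

Call an input $(D,\bar R,\bar b)$ *homogeneous* if any two finite tuples which satisfy the same quantifier-free first-order formulas with parameters $\bar b$ are related by an automorphism fixing $\bar b$. Every input of a monadic operator is homogeneous. The required automorphism is then a product of transpositions which preserve $\bar R$ and fix $\bar b$.

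**Theorem 3 (Logical Definitions).** *An operation with a logical definition agrees with a single first-order formula on all homogeneous inputs. In particular, a monadic operation has a logical definition iff it is first-order definable.*

*Proof.* Take a symmetric game $\theta$ defining the operation, and let $q$ be the quantifier rank of its matrix $\psi$. Let $I$ and $J$ be homogeneous inputs satisfying the same first-order formulas of rank at most $q$. Suppose that $\theta$ is true in $I$ and false in $J$.

We play both games at once, describing the move in round $j$ of each by the same quantifier-free formula $\xi_j(\bar P,\bar y,\bar u)$. If $Q_j=\exists$, follow the symmetric winning strategy of $\exists$ in $I$. Every automorphism of $I$ preserves the earlier moves, and hence the new move. By homogeneity this move is a union of quantifier-free types. There are finitely many such types, so a quantifier-free $\xi_j$ defines it. If $Q_j=\forall$, proceed in the same way with the symmetric winning strategy of $\forall$ in $J$.

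At the end, $\psi(\bar P,\xi_1,\dots,\xi_n,\bar y)$ is true in $I$ and false in $J$. Its rank is at most $q$, which is a contradiction. Hence, on homogeneous inputs, $\theta$ depends only on the first-order type of rank $q$. There are finitely many such types, each described by a first-order formula, so a disjunction of these formulas agrees with $\theta$. The converse in the monadic case is Example 1. ∎

Thus "finitely many", "most" and "an even number of" have no logical definitions. Neither has Dedekind completeness of linear orders, since $(\mathbb Q,<)$ and $(\mathbb R,<)$ are homogeneous and elementarily equivalent. All of them have definitions by Theorem 2(a), so the invariance assumption cannot be dropped.

For pure sets of rules, the monadic result has a version that does not assume full models.

**Theorem 4 (Pure Rules).** *If $\Sigma$ is pure and $O$ is one of its monadic operators, then $\Sigma\vdash O[\bar P](\bar y)\leftrightarrow\delta(\bar P,\bar y)$ for some first-order $\delta$.*

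*Proof.* *Step 1.* Let $M$ be a model of $\Sigma$, and let $\pi$ be a transposition of its domain. For every operator $O_i$, interpret $O_i'$ by $\bar S\mapsto\pi O_i^M(\pi\bar S)$. Since $\pi$ is definable with two parameters, this creates no new definable relations, and $\mathrm{Def}(M)$ is closed under $\pi$.

A primed schema holds of given relations and elements iff the original schema holds of their images under $\pi$. So we have a model of $\Sigma\cup\Sigma'$. By purity, $O_i^M(\pi\bar S)=\pi O_i^M(\bar S)$ for all $\bar S$ in $\mathrm{Def}(M)$.

*Step 2.* Call a model *bare* if all letters other than $\bar P$ are empty. Every model can be made bare without affecting $\alpha$. In a bare model, Step 1 and induction on formulas show that every formula is invariant under the transpositions preserving $\bar P$. Products of these transpositions connect any two tuples with the same quantifier-free type. Hence every formula is equivalent in that model to a quantifier-free first-order formula in $\bar P$.

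*Step 3.* Suppose that two bare models, with values for $\bar y$, agree on all first-order formulas in $\bar P,\bar y$ but disagree on $\alpha$. We may take both to be countable. Elementarily equivalent countable structures with finitely many unary or nullary predicates and finitely many constants are isomorphic. So we may assume that the models have the same domain, letters and values for $\bar y$.

Combine them, using one for the unprimed operators and the other for the primed ones. By Step 2 and induction, every formula of the joint language is equivalent to a quantifier-free first-order formula. The combination therefore has the same definable relations as either component. It is a model of $\Sigma\cup\Sigma'$ in which $\alpha$ and $\alpha'$ differ, which is impossible.

*Step 4.* Let $\Delta$ be the set of first-order $\rho(\bar P,\bar y)$ such that $\Sigma\vdash\alpha\to\rho$. Take a model of $\Sigma$ and values for $\bar y$ satisfying $\Delta$. By compactness, their first-order type in $\bar P,\bar y$ is also realized in a model of $\Sigma$ satisfying $\alpha$. By Step 3, the first model satisfies $\alpha$ as well. By compactness again, some finite conjunction of members of $\Delta$ serves as $\delta$. ∎

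The transposition argument also explains why we have treated terms as in negative free logic. In the positive logic PFL, bound variables range over an inner domain $D_{\mathtt E}\subseteq D$, while parameters and predicates range over $D$. Interpret $\imath$ extensionally, by a function $\mathcal P(D_{\mathtt E})\to D$. Define schemata and models as before, and say that $\imath$ is determined if $\imath xPx=\imath'xPx$ follows from the two copies of the rules.

**Proposition 1.** *In PFL with extensional $\imath$, a set of schemata containing (L) determines $\imath$ iff it entails $\neg\mathtt Ea\wedge\neg\mathtt Eb\to a=b$.*

The proof is in the Appendix. The condition says that the theory contains FD2, in which all improper descriptions denote the same object [8].

### 4.5 Finite Ordered Structures

Outside the monadic case, pure definitions reach far beyond the ancestral.

**Theorem 5 (Ordered Structures).** *For every second-order formula $\theta(<,\bar P,\bar y)$ there is an operation with a pure definition which agrees with $\theta$ whenever $<$ linearly orders a finite domain. Consequently, on finite ordered structures pure definitions express exactly the queries in the polynomial hierarchy.*

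The first claim is proved in the Appendix. The second follows from it, Theorem 2(a), and Stockmeyer's theorem that the second-order definable queries on finite structures are those in the polynomial hierarchy [18].

## 5 Related Work

The closest predecessors are Zucker and Feferman. Zucker [21] asked whether every constant implicitly defined by its axioms and rules is explicitly definable in classical logic. He argued for a positive answer in the case of monadic quantifiers, within his own formalization. The idea that this case reduces to first-order logic is his. Theorems 3 and 4 establish it with mixed instances and with auxiliary operators of arbitrary type.

Feferman [7] obtained first-order definability for quantifiers of all types. He assumed that a second-order sentence defines the quantifier implicitly over all Henkin models, with no closure conditions on the relations. Engström [6] showed that this result follows from the presence of degenerate models, and called for an analysis based on inference rules. Example 2 shows that the conclusion fails for Belnap's notion of uniqueness. Theorem 2 identifies what that notion yields, and Theorem 1 recovers the conclusion for all types under analyticity. Walsh [20] has recently derived definability results over Henkin models from different hypotheses, namely domain independence and the linguists' notion of conservativity.

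The distinction between uniqueness and Beth's implicit definability is studied by Došen and Schroeder-Heister [5]. Hacking [9] proposed the subformula property as a condition on rules that define logical constants. Canonical calculi for quantifiers [1] and Tennant's theory of abstraction operators [11, 19] start from a prescribed shape of rules, which Theorem 1 does not assume. The need for non-analytic induction in arithmetic is well known; see [10]. The Hiding Lemma uses no arithmetic and applies to every finite set of schemata that is analytic in the sense of Definition 3.

Several ingredients are standard. Flattening is Ackermann's elimination of function symbols, adapted to weak models [13]. The Strategy Lemma is a Herbrand-type argument, related to the interactive witnessing of [15], and the converse in Theorem 2(a) is second-order Skolemization. Theorem 5 uses the familiar choice of a lexicographically least witness. It may be compared with Kolaitis's work [14], which connects ordinary implicit definability on finite structures with unambiguous computation.

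Finally, Kürbis [17] looks for harmonious rules for DD in positive free logic. He finds that his candidates either amount to FD2 or have unacceptable consequences. Proposition 1 gives a general obstruction of a related kind for extensional theories, with uniqueness in place of harmony.

## 6 Conclusions

In the setting of Section 3, the rules for DD already provide every term-forming operator that a finite, sound and analytic calculus can determine. An operator which goes beyond first-order descriptions must give up something. Hilbert's $\varepsilon$ gives up uniqueness, and non-first-order operators built from the ancestral give up analyticity.

The following problems remain open:

1. Can full models be replaced by syntactic conservativeness in Theorem 1? Without full models our proof yields (8), that is, derivability of the first-order definition under the assumption $\mathrm{Part}$.
2. Which operations have pure definitions? We have an exact answer for monadic operations and on finite ordered structures.
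3. Do analogues of Theorem 1 hold over intuitionistic or modal logic, where the Skolem normal form used in the Hiding Lemma is unavailable?

## A Omitted Proofs

### Proof of Proposition 1

Suppose that there is at most one object outside $D_{\mathtt E}$. By (L), both $\imath$ and $\imath'$ send each singleton to its element, and every other subset of $D_{\mathtt E}$ to an object outside $D_{\mathtt E}$. This holds for all definable subsets, so the two operators agree on them.

Conversely, suppose that a model has at least two objects outside $D_{\mathtt E}$. We may take $P$ to be empty. By (L), $d=\imath(\emptyset)$ lies outside $D_{\mathtt E}$. Let $e$ be another such object, let $\pi$ transpose $d$ and $e$, and put $\imath'=\pi\circ\imath$. As $\pi$ fixes $D_{\mathtt E}$ pointwise, $\imath'$ is the image of $\imath$ under $\pi$.

An atom containing $\imath'x\varphi$ can be rewritten by distinguishing whether $\imath x\varphi$ is $d$, is $e$, or is neither. Hence no new relations become definable. As in Step 1 of Theorem 4, we obtain a model of both copies of the rules. In it $\imath xPx=d\ne e=\imath'xPx$, so $\imath$ is not determined. ∎

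### Proof of Theorem 5

Start with the schemata of Example 2. Let $\mathrm{Fin}$ say that $<$ is a strict linear order with a least and a greatest element, and that every element is reached from the least by the ancestral of the immediate successor relation. In a full model, $\mathrm{Fin}$ holds iff $<$ linearly orders a finite domain.

For relations $U,V$ of the same arity, let $U\preceq V$ be the following first-order statement: either $U=V$, or there is a tuple in $V\setminus U$ such that $U$ and $V$ agree on all lexicographically earlier tuples. If $<$ is any linear order, then $\preceq$ is antisymmetric. Indeed, witnesses in $V\setminus U$ and $U\setminus V$ would be distinct, and the earlier one would contradict agreement below the later one. On a finite ordered domain, $\preceq$ is a linear order.

We proceed through the subformulas $\eta$ of $\theta$. At each stage we extend the rules, keeping them pure and with full models on all domains. We also find a formula $\tilde\eta$, with operators but without second-order quantifiers, which is equivalent to $\eta$ in full models satisfying $\mathrm{Fin}$. Atoms, connectives and individual quantifiers need no new rules.

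Consider $\exists Y\eta$, with free letters among $<,\bar X$ and free variables $\bar y$. Introduce a new operator, and write $W$ for the relation $\{\bar u:W[<,\bar X](\bar y,\bar u)\}$. Add the schemata

$$\mathrm{Fin}\wedge\tilde\eta(Y)\to\tilde\eta(W)\wedge W\preceq Y,\tag{9}$$

$$W=\emptyset\ \vee\ \big(\mathrm{Fin}\wedge\tilde\eta(W)\big).\tag{10}$$

To expand a full model, let $W$ be the $\preceq$-least witness of $\tilde\eta$ if $\mathrm{Fin}$ holds and a witness exists, and let it be empty otherwise. Then $\tilde\eta(W)$ serves as the translation of $\exists Y\eta$.

For purity, take any model of the two copies of the rules. The earlier operators agree with their copies on definable arguments, so $\mathrm{Fin}$ and $\tilde\eta$ have the same meaning in both copies.

Suppose that $\mathrm{Fin}\wedge\tilde\eta(W)$ holds. The primed copy of (9), with $W$ for $Y$, gives $\tilde\eta(W')$ and $W'\preceq W$. Then (9), with $W'$ for $Y$, gives $W\preceq W'$. By antisymmetry, $W=W'$. The case of $\mathrm{Fin}\wedge\tilde\eta(W')$ is symmetric. In the remaining case both relations are empty by (10).

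Finally, add the schema $O[<,\bar P](\bar y)\leftrightarrow\tilde\theta$ for a new operator $O$. The result is a pure definition of the required operation. ∎
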